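# OVERSHOOT OF PROJECTION DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the projection density reciprocal solutions $f_0^*,\dots,f_n^*$ of a linear inverse problem whose constraints are imposed in stages, and ask how large they can become at a typical point. Suppose the expected logarithm of the projection density increases altogether by at most a fixed $L$. Then the largest possible mean of $\ln\max_t f_t^*/f_0^*$, over all constraints and working measures, is $a\ln n+O(1)$, where $a\in(0,1)$ solves
$$1-\pi a\cot \pi a+\ln\frac{\pi a}{\sin \pi a}=L.$$
This rate is attained by a problem that turns one discrete arcsine law into another. We also find all limit laws of the exponent of the maximum. With infinitely many constraints the solutions may diverge almost surely although $L$ is finite. Summable bounds $d_n$ on the successive increases force almost sure convergence exactly when every orthogonal series with coefficients $\sqrt{d_n}$ converges almost surely.

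*Key words and phrases.* inverse problem, Burg entropy, Kelly portfolio, maximal inequality, arcsine law, orthogonal series.

## 1. Introduction

Let $g_i\ge 0$ be measurable functions on $(\Omega,\mathcal F,\mu)$, and let a positive $f$ be sought with $\int g_if\,d\mu=c_i$. LePage, Podgórski and Ryznar [9] fix a probability measure $P$ equivalent to $\mu$, the working measure, and maximize $E\ln X$ over the nonnegative affine combinations of $X_i=g_i/c_i$. The maximizer $X^*$ is the *projection density* (PD), and $f^*=(dP/d\mu)/X^*$ is the *projection density reciprocal* (PDR). Their Theorem 2 concerns constraints added in stages. If the maximal value of $E\ln X$ stays bounded, the PDs converge in probability.

We ask what the successive solutions do at a fixed point. Suppose that $E\ln X_t^*$ increases by at most $L$ between stages $0$ and $n$, and put
$$M_n=\max_{0\le t\le n}f_t^*/f_0^* .$$
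When the constraints prescribe the masses of the cells of finer and finer partitions, these ratios form a martingale and $E\ln M_n\le1$. In general each ratio has mean at most one, which gives $E\ln M_n\le\ln(n+1)$.

The worst case lies strictly between these bounds. It is governed by
$$\Lambda(a)=1-\pi a\cot\pi a+\ln\frac{\pi a}{\sin\pi a},\qquad \Lambda(0)=0, \tag{1}$$
which increases continuously from $0$ to $\infty$ on $[0,1)$. In Section 2 we show that $M_n$ can be of order $n^a$ at a typical point, where $\Lambda(a)=L$, and that no larger exponent is possible. For instance, an overshoot of order $\sqrt n$ costs exactly $L=1+\ln(\pi/2)$. Section 3 determines which bounds on the increases of $E\ln X_t^*$ guarantee almost sure convergence. Section 4 applies this to the moment problem.

## 2. Increasing constraints

### 2.1. Chains of projection densities.

A PD of a convex set $\mathcal L$ of nonnegative random variables is a positive $X^*\in\mathcal L$ such that $E\ln(X/X^*)\le0$ for all $X\in\mathcal L$. By Theorem 1(i) of [9], it is unique and satisfies $E(X/X^*)\le1$ for all $X\in\mathcal L$.

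The sets used in [9] are the *simplex* and the *extended simplex* of the constraints. They are the closures in probability of, respectively, the convex combinations and the nonnegative affine combinations of the $X_i$.

A *chain* of length $n\le\infty$ is an increasing sequence $\mathcal L_0\subset\mathcal L_1\subset\cdots$ of convex sets of nonnegative random variables, indexed by the integers $0\le t\le n$, each of which has a PD $X_t^*$. Any number of constraints may be added at a stage. We write $f_t^*=(dP/d\mu)/X_t^*$ and call
$$\delta_t=E\ln(X_t^*/X_{t-1}^*)\ge0$$
the *gain* at stage $t$. The *total gain* is $\sum_t\delta_t$. In every chain
$$E(X_s^*/X_t^*)\le1,\qquad s\le t. \tag{2}$$

Our upper bounds hold for all chains. Our lower bounds use only problems in which each PDR really solves its equations. Call positive constraints $X_0,X_1,\dots$ *exact* if $E(X_s/X_t)=1$ for all $s\le t$.

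**Proposition 1.** *For exact constraints, $X_t$ is the PD of both the simplex and the extended simplex of $X_0,\dots,X_t$. Moreover $\int X_sf_t^*\,d\mu=1$ for $s\le t$.*

*Proof.* Every affine combination $X$ of $X_0,\dots,X_t$ has $E(X/X_t)=1$. Fatou's lemma gives $E(X/X_t)\le1$ on the extended simplex, and Jensen's inequality gives $E\ln(X/X_t)\le0$. The last assertion restates exactness. □

**Example 1.** Let $\mu$ be counting measure on $\{0,1,2\}$ and let $P=(21,6,5)/32$. The constraints
$$X_0=(1,1,1),\qquad X_1=(3,\ 1/3,\ 5/7),\qquad X_2=(21/5,\ 1,\ 5/21)$$
are exact, and
$$f_0^*=(21,6,5)/32,\qquad f_1^*=(7,18,7)/32,\qquad f_2^*=(5,6,21)/32 .$$
At the middle point the initial guess is already correct, yet the intermediate solution is three times too large. In the next example such a peak travels through $n+1$ points.

**Example 2.** Let $\mu$ be counting measure on $\{0,\dots,n\}$. For $\alpha\in(0,1)$ the discrete arcsine law is
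$$p_\alpha(\omega)=\frac{(\alpha)_\omega\,(1-\alpha)_{n-\omega}}{\omega!\,(n-\omega)!},\qquad (x)_m=x(x+1)\cdots(x+m-1).$$
It is the binomial law with $n$ trials and a random success probability $B$ of density
$$\frac{\sin\pi\alpha}{\pi}\,x^{\alpha-1}(1-x)^{-\alpha},\qquad 0<x<1. \tag{3}$$
Take $0<\alpha\le\beta<1$, $P=p_\alpha$, and
$$X_t(\omega)=\prod_{j=1}^t\frac{\omega-j+\alpha}{\omega-j+\beta},\qquad 0\le t\le n.$$
Every factor is positive. Example 1 is the case $n=2$, $\alpha=1/4$, $\beta=3/4$.

*The constraints are exact.* Comparison of residues gives
$$\sum_{\omega=0}^n\frac{p_\alpha(\omega)}{z-\omega}=\frac{\prod_{j=1}^n(z-j+\alpha)}{\prod_{j=0}^n(z-j)} .$$
Setting $z=j-\alpha$ shows that $E(\omega-j+\alpha)^{-1}=0$ for $1\le j\le n$. By partial fractions, $X_s/X_t-1$ is a linear combination of these functions whenever $s<t$. Hence $E(X_s/X_t)=1$.

*The total gain is bounded in $n$.* The definitions give $f_n^*=p_\alpha/X_n=p_\beta$. The total gain is therefore the Kullback–Leibler divergence $D(p_\alpha|p_\beta)$. Binomial sampling cannot increase divergence, so this is at most the divergence between the corresponding densities (3). Under (3),
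$$E\ln\frac{B}{1-B}=\frac{d}{d\alpha}\ln\frac{\pi}{\sin\pi\alpha}=-\pi\cot\pi\alpha .$$
Consequently
$$\sum_{t=1}^n\delta_t\le\ln\frac{\sin\pi\alpha}{\sin\pi\beta}+\pi(\beta-\alpha)\cot\pi\alpha. \tag{4}$$
Given $a\in(0,1)$, choose $\alpha\in(0,1)$ and $\beta$ by
$$\cot\pi\alpha=\frac1{\pi a}-\cot\pi a,\qquad\beta=\alpha+a. \tag{5}$$
The addition formula gives $\sin\pi\beta/\sin\pi\alpha=\sin(\pi a)/(\pi a)>0$. Thus $\beta<1$, and the right side of (4) equals $\Lambda(a)$. For $a=0$ we take $\alpha=\beta=1/2$.

*The overshoot is a power of $n$.* The ratio $f_t^*(\omega)/f_{t-1}^*(\omega)$ is at least one for $t\le\omega$ and at most one for $t>\omega$. Therefore
$$\ln M_n(\omega)=\sum_{i=0}^{\omega-1}\ln\Big(1+\frac a{i+\alpha}\Big)=a\ln(\omega+1)+O(1),$$
uniformly in $n$ and $\omega$. Since $E[(\omega+1)^{-1}\mid B]\le((n+1)B)^{-1}$, the nonnegative variable $\ln\frac{n+1}{\omega+1}$ has mean at most $E\ln(1/B)<\infty$. We conclude that
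$$\sup_{n\ge1}E\,|\ln M_n-a\ln n|<\infty. \tag{6}$$

### 2.2. Basic inequality.

For a chain with finite gains put
$$u_t=\ln(f_t^*/f_0^*),\qquad \Phi(x)=e^x-1-x\ge0 .$$
It follows from (2) that
$$Ee^{u_t}\le1,\qquad E\Phi(u_t-u_s)\le\delta_{s+1}+\dots+\delta_t\quad(s<t). \tag{7}$$

The next result says that a high peak of $t\mapsto u_t$ has a cost at the scales between $1$ and $n$, and that the cheapest peak has the shape seen in Example 2. We describe that shape first. Fix $a\in(0,1)$, put $\rho=\sin(\pi a)/(\pi a)$, and define
$$K(y)=\Big|\frac y{y+1}\Big|^a\times\begin{cases}\rho,&-1<y<0,\\ 1,&\text{otherwise.}\end{cases}$$
Thus $K(y)$ is the ratio of the values at $y+1$ and $y$ of the profile that equals $|y|^{-a}$ for $y<0$ and $\rho y^{-a}$ for $y>0$. Let
$$F(y)=\int_{y-1}^y(K(x)-1)\,dx,\qquad \varphi(y)=-\frac{F(y)}y,\qquad \sigma=\int_{\mathbb R}\varphi(y)\,dy .$$
Lemma 2 of the Appendix shows that $\varphi$ is positive, that it is $O(|y|^{-a})$ at zero and $O(y^{-2})$ at infinity, and that
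$$\int_{\mathbb R}\Phi(\ln K)\,dy=\Lambda(a),\qquad\int_{\mathbb R}(K-1)\ln K\,dy=a\sigma. \tag{8}$$

**Proposition 2.** *Consider a chain of finite length $n\ge2$ with total gain at most $L$. There is a random variable $W\ge0$ with $EW\le L$ such that, for every $a\in(0,1)$,*
$$\Lambda(a)+\sigma\Big(\frac{\ln M_n}{\ln n}-a\Big)\le W+\frac{R}{\ln n}. \tag{9}$$
*Here $\sigma=\sigma(a)>0$, and $R\ge0$ is a random variable whose mean is bounded by a constant depending only on $a$ and $L$.*

*Proof.* Put $\Delta_t=u_t-u_{t-1}$ and extend the sequence to the real line by
$$u(x)=\sum_{t=1}^n\Delta_t\mathbf 1_{\{x\ge t-1/2\}} .$$
Define
$$\mathcal E(\ell)=\frac1\ell\int_{\mathbb R}\Phi\big(u(x+\ell)-u(x)\big)\,dx,\qquad W=\frac1{\ln n}\int_1^n\mathcal E(\ell)\,\frac{d\ell}\ell .$$
The point $t-1/2$ belongs to $(x,x+\ell]$ for a set of $x$ of length $\ell$. Hence (7) gives $E\mathcal E(\ell)\le L$, and so $EW\le L$.

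We now argue at a fixed sample point. Let $\tau$ be an index with $u_\tau=\ln M_n$, and put $z_t=t-1/2-\tau$. Convexity gives
$$\Phi(v)\ge\Phi(\ln K(y))+(K(y)-1)(v-\ln K(y)).$$
Substitute $x=\tau+\ell y$ in $\mathcal E(\ell)$ and apply this inequality with $v=u(x+\ell)-u(x)$. The jump $\Delta_t$ contributes to $v$ exactly when $z_t/\ell-1\le y<z_t/\ell$. By (8),
$$\mathcal E(\ell)\ge\Lambda(a)-a\sigma+\sum_{t=1}^n\Delta_tF(z_t/\ell).$$

For $z\ne0$ of either sign, the substitution $y=z/\ell$ gives
$$\int_1^nF(z/\ell)\,\frac{d\ell}\ell=\int_z^\infty\varphi(y)\,dy-\int_{z/n}^\infty\varphi(y)\,dy .$$
Integrating over the scales, we obtain
$$W\ln n\ge(\Lambda(a)-a\sigma)\ln n+\int\varphi(y)\,u(\tau+y)\,dy-\int\varphi(y)\,u(\tau+ny)\,dy. \tag{10}$$

It remains to estimate the two integrals. Put $\operatorname{osc}(m)=\max_{|t-s|\le m}|u_t-u_s|$. The first integral is at least $\sigma u_\tau-R_1$, where
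$$R_1=\int\varphi(y)\operatorname{osc}(|y|+1)\,dy .$$
By Lemma 1 of the Appendix and the bounds on $\varphi$, the mean of $R_1$ is bounded in terms of $a$ and $L$.

In the second integral, $u(\tau+ny)$ equals $0$ or $u_n$ when $|y|\ge1$. For $|y|<1$ we use Young's inequality $\varphi u\le\varphi\ln^+\varphi+e^u$. The integral is thus at most
$$R_2=\sigma e^{u_n}+\int_{-1}^1\varphi\ln^+\varphi\,dy+\frac1n\int_{-n}^{2n}e^{u(x)}\,dx .$$
By (7), $ER_2\le\sigma+\int_{-1}^1\varphi\ln^+\varphi\,dy+3<\infty$. Now (9) follows from (10) with $R=R_1+R_2$. □

### 2.3. Finite number of stages.

Our main result identifies the largest possible overshoot.

**Theorem 1.** *Let $0<L<\infty$ and let $a\in(0,1)$ solve $\Lambda(a)=L$. There is a constant $C$, depending only on $L$, such that for every $n\ge2$:*

*(i): Every chain of length $n$ with total gain at most $L$ satisfies*
$$E\ln M_n\le a\ln n+C.$$

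*(ii): There are $n+1$ exact constraints on a space of $n+1$ points, with total gain at most $L$, for which*
$$E\ln M_n\ge a\ln n-C.$$

*Proof.* Take expectations in (9). Since $EW\le L=\Lambda(a)$, we get $\sigma(E\ln M_n-a\ln n)\le ER$, which is (i). Part (ii) is Example 2 with the parameters (5), by (4) and (6). □

The same function $\Lambda$ describes the whole asymptotic distribution.

**Theorem 2.** *Let $0<L<\infty$. For a probability measure $\nu$ on $[0,\infty)$ the following are equivalent.*

*(i): There are chains with lengths $n\to\infty$ and total gains at most $L$ along which $\ln M_n/\ln n$ converges in law to $\nu$.*

*(ii): The measure $\nu$ is concentrated on $[0,1)$ and $\int\Lambda\,d\nu\le L$.*

*In (i) the chains may be taken to come from exact constraints.*

*Proof.* *(i)* implies *(ii)*. Enumerate the rationals of $(0,1)$ as $a_1,a_2,\dots$ and put
$$h_k(x)=\max_{i\le k}\big[\Lambda(a_i)+\sigma(a_i)(x-a_i)\big]^+ .$$
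The variable $W$ in (9) does not depend on $a$. Hence $Eh_k(\ln M_n/\ln n)\le L+o(1)$ for each $k$. Since $h_k$ is continuous and nonnegative, $\int h_k\,d\nu\le L$.

The slopes $\sigma(a_i)$ are positive, so $\lim_kh_k(x)\ge\Lambda(a_i)$ whenever $a_i\le x$. This limit is therefore at least $\Lambda(x)$ for $x<1$, and it is infinite for $x\ge1$. Monotone convergence gives (ii).

*(ii)* implies *(i)*. Work on $[0,1)\times\{0,\dots,n\}$ with $\mu=P$. Draw the first coordinate $a$ from $\nu$. Given $a$, use the working measure and the constraints of Example 2 with the parameters (5).

The constraints are exact conditionally on $a$, hence exact. By (4) their total gain is at most $\int\Lambda\,d\nu$. By (6), $\ln M_n/\ln n$ converges in probability to $a$, conditionally on each value of $a$. Its law thus converges to $\nu$. □

The following takes the place of the martingale maximal inequality.

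**Corollary 1.** *Let $0<L<\infty$ and $0<b<1$. The supremum of $P(M_n\ge n^b)$ over chains of length $n$ with total gain at most $L$ converges to $\min\{1,L/\Lambda(b)\}$ as $n\to\infty$.*

*Proof.* By Theorem 1 the laws of $\ln M_n/\ln n$ are tight. By Theorem 2 each limit law gives $[b,\infty)$ mass at most $L/\Lambda(b)$. This proves the upper bound. For the lower bound take $b'\in(b,1)$, and let $\nu$ put mass $\min\{1,L/\Lambda(b')\}$ at $b'$ and the rest at $0$. Apply Theorem 2 and let $b'$ decrease to $b$. □

**Remark 1.** Since $0\le E\ln(f_0^*/f_n^*)\le L$, Theorem 1 also holds when the overshoot is measured against the final solution $f_n^*$.

**Remark 2.** All three statements hold for the undershoot $\max_tf_n^*/f_t^*=\max_tX_t^*/X_n^*$. Indeed, $Y_t=1/X_{n-t}^*$ satisfies (2), so it is the PD of the simplex of $Y_0,\dots,Y_t$. This reversal preserves exactness and total gain, and it exchanges the two maxima.

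In financial terms, $X_t^*$ is the return of the Kelly portfolio in the $t$-th of a nested family of markets. Choosing the market in hindsight beats the largest market by at most $a\ln n+C$ in expected logarithm, and this rate is attained.

### 2.4. Connections with Rademacher and Menshov.

The PD is the numéraire of mathematical finance, and it appears in statistics as the optimal e-variable [8]. Kardaras [4] proves convergence in probability of numéraires along monotone sequences of convex sets that are bounded in probability. That result and Theorem 2 of [9] are the closest predecessors of ours. We know of no earlier pointwise theory for general constraints.

For small increments, (7) says roughly that $E(u_t-u_s)^2\le2(\delta_{s+1}+\dots+\delta_t)$, as for the partial sums of an orthogonal series. Lemma 1 is the classical Rademacher–Menshov argument [5]. It gives the order $\ln n$, but with a coefficient that grows linearly in $L$.

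As $L\to0$, the exponent in Theorem 1 is asymptotic to $\sqrt{2L}/\pi$. The factor $1/\pi$ is familiar from triangular truncation of matrices, whose norm is asymptotic to $(\ln n)/\pi$ [1] and whose relation to maximal partial sums goes back to [7]. Formula (1) extends this constant beyond the quadratic regime.

Several of our tools are classical. Bounding a maximum by a double integral of increments is the idea of Garsia, Rodemich and Rumsey [3]. The integration over scales in (10) is a form of Calderón's reproducing formula. The kernel $1/(\omega-j+1/2)$ occurs in the standard examples of divergent orthogonal series [5]. Describing a measure by the interlacing zeros and poles of its Cauchy transform is the Markov–Krein correspondence [6]. What is new here is the use of that correspondence to produce PDs, and the kernel $K$, which makes the upper and lower bounds meet for every $L$.

For trigonometric constraints and the uniform working measure, pointwise convergence is a version of the nonlinear Carleson problem (see [10]). Our lower bounds concern the worst constraints and make no claim about that particular system.

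## 3. Almost sure convergence

Let $d_n>0$ be summable and put $T_n=d_1+\dots+d_n$, $T_0=0$. We need one deep result on orthogonal series, due to Paszkiewicz [11] and Bednorz [2], in the form given in Chapter 16 of [12]:

> If $\sum\sqrt{d_n}\,\xi_n$ converges a.s. for every orthonormal sequence $(\xi_n)$, then every sequence $(v_n)$ with $E(v_t-v_s)^2\le|T_t-T_s|$ for all $s,t$ converges a.s.

**Theorem 3.** *For a summable sequence $d_n>0$ the following are equivalent.*

*(i): In every infinite chain with $\delta_n\le d_n$, the solutions $f_n^*$ converge a.s. to a finite positive limit.*

*(ii): The series $\sum\sqrt{d_n}\,\xi_n$ converges a.s. for every orthonormal sequence $(\xi_n)$.*

*If (ii) fails, there is an infinite sequence of exact constraints, each bounded, with $\delta_n\le d_n$, such that the whole system has a positive solution and $f_n^*$ diverges a.s.*

*Proof.* The function $\Phi(x)/x^2$ is increasing and $\Phi(-1)=1/e$. It follows that
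$$\Phi(x)\ge e^{-1}\min(x^2,1). \tag{11}$$
By (7), in any chain with summable gains $u_n$ converges in probability to a finite limit.

Assume (ii) and put $v_n=\frac14\tanh u_n$. By (11),
$$(v_t-v_s)^2\le\tfrac14\min\{(u_t-u_s)^2,1\}\le\Phi(u_t-u_s).$$
So $v_n$ converges a.s., by (7) and the quoted theorem. Hence $u_n$ converges a.s., necessarily to its finite limit in probability. This proves (i).

Now suppose that the partial sums $S_n$ of a series in (ii) diverge with positive probability. They converge in $L^2$, so $v_n=\frac14\tanh S_n$ also diverges with positive probability. The same is true of
$$w_n=v_n-Ev_n-T_n/2,$$
which differs from $v_n$ by a convergent numerical sequence.

For $s<t$ the centered increment $v_t-v_s-E(v_t-v_s)$ is bounded by one and has variance at most $(T_t-T_s)/16$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$Ee^{w_t-w_s}<1\quad(s<t),\qquad E(w_{t-1}-w_t)=d_t/2 .$$
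By divergence there are $\epsilon>0$ and $0=n_0<n_1<\cdots$ such that
$$P\Big(\max_{n_j\le t\le n_{j+1}}|w_t-w_{n_j}|>\epsilon\Big)>\epsilon\qquad\text{for every }j.$$

Apply Lemma 3 of the Appendix to each block and subtract the first variable of the block. We obtain probability spaces $(\Omega_j,P_j)$ and bounded variables $w_t^j$, $n_j\le t\le n_{j+1}$, with $w^j_{n_j}=0$ and
$$E_je^{w_t^j-w_s^j}=1\quad(s\le t),\qquad E_j(w_{t-1}^j-w_t^j)\le d_t,\qquad P_j\big(\max_t|w_t^j|>\epsilon\big)>\epsilon .$$
On the product space, with $\mu=P=\bigotimes_jP_j$, define $X_t=e^{-u_t}$, where
$$u_t=\sum_{i<j}w^i_{n_{i+1}}+w_t^j,\qquad n_j\le t\le n_{j+1}.$$

By independence these constraints are exact, and their gains are at most $d_t$. By the second Borel–Cantelli lemma, $(u_t)$ is a.s. not Cauchy. It has a finite limit in probability, so $f_t^*=e^{u_t}$ diverges a.s.

It remains to find a solution of the whole system. Put $dQ_j=\exp(w^j_{n_{j+1}})\,dP_j$. By Jensen's inequality the Hellinger affinity of $P_j$ and $Q_j$ is at least $\exp(-(T_{n_{j+1}}-T_{n_j})/2)$. The product of the affinities is positive, so Kakutani's theorem shows that $Q=\bigotimes_jQ_j$ is equivalent to $P$. For $t\le n_j$ we have $\int X_t\,dQ=E(X_t/X_{n_j})=1$. Thus $dQ/dP$ is a positive solution. □

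**Corollary 2.** *In any infinite chain with $\sum\delta_n\ln^2n<\infty$, the solutions $f_n^*$ converge a.s. If $d_n>0$ is nonincreasing and summable, and $\sum d_n\ln^2n=\infty$, then the divergent system of Theorem 3 exists.*

*Proof.* The Rademacher–Menshov theorem [5] states that $\sum d_n\ln^2n<\infty$ implies (ii). Apply it with $d_n=\delta_n+2^{-n}$. Tandori [13] proved that for nonincreasing $d_n$ this condition is also necessary for (ii). □

**Remark 3.** In particular, convergence in probability in Theorem 2 of [9] cannot be replaced by almost sure convergence, even when all the equations are compatible.

## 4. Application – a density and its moments

Let $\mu$ be Lebesgue measure on $[0,1]$, let $p=dP/d\mu$, and let $f$ be an a.e. positive probability density with $E\ln(p/f)<\infty$. Suppose the moments of $f$ of orders $0,\dots,n$ are prescribed. The extended simplex then consists of the nonnegative polynomials $X$ of degree at most $n$ with $\int Xf\,d\mu=1$. It is compact, so it has a PD by Theorem 3 of [9]. Put
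$$r_n=\inf\Big\{E\ln\frac p{Xf}:\ X\ge0\text{ a polynomial of degree at most }n,\ \int Xf\,d\mu\le1\Big\}.$$

**Corollary 3.** *Under these assumptions, if $\sum r_n(\ln n)/n<\infty$, then $f_n^*\to f$ almost everywhere.*

*Proof.* The infimum is attained at $X_n^*$, so $\delta_n=r_{n-1}-r_n$. The hypothesis forces $r_n\downarrow0$, and summation by parts gives $\sum\delta_n\ln^2n<\infty$. By Corollary 2, $f_n^*$ converges a.e. By Pinsker's inequality $X_n^*f\to p$ in $L^1(\mu)$, which identifies the limit as $f$. □

Section 4.3 of [9] reconstructs the beta density $f(\omega)=6\omega(1-\omega)$ from two moments, with $p=1$. For this density,
$$X(\omega)=\frac{1-(2\omega-1)^{2m}}{f(\omega)}$$
is an admissible polynomial of degree $2m-2$. Hence
$$r_{2m-2}\le-\int_0^1\ln(1-x^{2m})\,dx=\sum_{k\ge1}\frac1{k(2mk+1)}\le\frac{\pi^2}{12m}.$$
As further moments are added, those reconstructions therefore converge to the beta density almost everywhere.

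## 5. Appendix

### 5.1. Lemmas.

The first two lemmas were used in Proposition 2.

**Lemma 1.** *In a finite chain with total gain at most $L$, for every real $m\ge1$,*
$$E\operatorname{osc}(m)\le2(1+\log_2m)(\sqrt{2L}+L).$$

*Proof.* First, $\Phi(x)\le b$ implies $|x|\le\sqrt{2b}+b$. For $x\ge0$ this follows from $\Phi(x)\ge x^2/2$. For $x<0$ write $x=-r-r^2/2$ with $r>0$. Then $e^x\ge1-r$, so $\Phi(x)\ge r^2/2$, and the claim follows.

Put $u_t=u_n$ for $t>n$ and
$$B_j=\sum_{i\ge0}\Phi\big(u_{(i+1)2^j}-u_{i2^j}\big).$$
By (7), $EB_j\le L$. An interval with integer ends and length at most $m$ splits into dyadic intervals, at most two of each length $2^j\le m$. Hence
$$\operatorname{osc}(m)\le2\sum_{2^j\le m}\big(\sqrt{2B_j}+B_j\big).$$
Take expectations and use Jensen's inequality. □

**Lemma 2.** *The function $\varphi$ is positive and continuous off zero. It is $O(|y|^{-a})$ at zero and $O(y^{-2})$ at infinity. The integrals in (8) converge absolutely and have the stated values.*

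*Proof.* The beta integral gives
$$\int_{-1}^0K\,dy=\rho\int_0^1x^a(1-x)^{-a}\,dx=\rho\,\frac{\pi a}{\sin\pi a}=1.$$
Thus the continuous function $F$ vanishes at zero. Near zero, $F'(y)=K(y)-K(y-1)=O(|y|^{-a})$. At infinity, $K(y)-1=O(1/|y|)$. These facts give the bounds on $\varphi$. The integrands in (8) are $O(y^{-2})$ at infinity and have integrable singularities at $-1$ and $0$.

Since $K>1$ on $(-\infty,-1)$ and $K<1$ on $(0,\infty)$, we have $F>0$ on $(-\infty,-1]$ and $F<0$ on $[1,\infty)$. The function $K$ decreases on $(-1,0)$ and increases on each of the other two intervals. The formula for $F'$ then shows that $F$ is concave on $[-1,0]$ and convex on $[0,1]$. As $F(0)=0$, the sign of $F(y)$ is opposite to that of $y$ throughout. So $\varphi>0$.

In the first integral of (8), the interval $(-1,0)$ contributes
$$-\int_{-1}^0\ln K\,dy=-\ln\rho .$$
Outside this interval the reflection $y\mapsto-1-y$ replaces $K$ by $1/K$. With $r=y/(y+1)$, the remaining contribution is
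$$\int_0^\infty\Big(K+\frac1K-2\Big)dy=\int_0^1\frac{r^a+r^{-a}-2}{(1-r)^2}\,dr=\sum_{m\ge1}\frac{2a^2}{m^2-a^2}=1-\pi a\cot\pi a .$$
Here we expanded $(1-r)^{-2}=\sum_{m\ge1}mr^{m-1}$ and integrated the nonnegative terms. The two contributions add up to $\Lambda(a)$.

For the second integral write
$$\ln K(y)=a\big(\ln|y|-\ln|y+1|\big)+\mathbf 1_{(-1,0)}(y)\ln\rho .$$
The last term contributes $F(0)\ln\rho=0$. Put $l_\epsilon(y)=\ln\max(|y|,\epsilon)$, so that
$$l_\epsilon(y)-l_\epsilon(y+1)=-\int_y^{y+1}\mathbf 1_{\{|x|>\epsilon\}}\frac{dx}x .$$
By Fubini's theorem,
$$\int(K(y)-1)\big(l_\epsilon(y)-l_\epsilon(y+1)\big)\,dy=\int_{|x|>\epsilon}\varphi(x)\,dx .$$
We have $|l_\epsilon(y)-l_\epsilon(y+1)|\le\big|\ln|y|-\ln|y+1|\big|$. Letting $\epsilon\to0$ by dominated convergence gives the value $a\sigma$. □

The last lemma, used in Theorem 3, turns strict inequalities in (2) into equalities.

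**Lemma 3.** *Let $w_0,\dots,w_n$ be bounded random variables on $(\Omega,P)$ with $Ee^{w_t-w_s}<1$ for all $s<t$, and let $\eta>0$. One can adjoin finitely many points to $\Omega$, extend the $w_t$ to them, and find a probability measure $P'$, proportional to $P$ on $\Omega$, such that*
$$P'(\Omega)>1-\eta,\qquad|E'w_t-Ew_t|<\eta,\qquad E'e^{w_t-w_s}=1\quad(s\le t).$$

*Proof.* Let $H$ be large. For each pair $i<j$ adjoin a point $(i,j)$ at which $w_i=-H$, $w_j=H$, and the other $w_t$ vanish. Give it mass $m_{ij}e^{-2H}$. The required equalities will hold after normalization provided that
$$\sum_{i<j}m_{ij}\,e^{-2H}\big(e^{w_t(i,j)-w_s(i,j)}-1\big)=1-Ee^{w_t-w_s},\qquad s<t .$$

The difference $w_t(i,j)-w_s(i,j)$ equals $2H$ if $(s,t)=(i,j)$ and is at most $H$ otherwise. The matrix of this linear system therefore tends to the identity as $H\to\infty$. Its right side is positive, so for large $H$ its solution is positive and bounded.

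The added mass is $O(e^{-2H})$, and after normalization each mean changes by $O(He^{-2H})$. Taking $H$ large completes the proof. □
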